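# On the size of $\epsilon$-nets in $PAC_n$ learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove an $\epsilon$-net theorem for the sample domains $D_n(\bar a)$ of $PAC_n$-learning. Under a separability assumption, if a class cross-shatters no box with sides $s_0,\dots,s_{n-2},t$, then $O(t\epsilon^{-s_0\cdots s_{n-2}}\log\frac1\epsilon+\frac1\epsilon\log\frac1\delta)$ points drawn from any product measure give an $\epsilon$-net with probability at least $1-\delta$. This is optimal, logarithm included, whenever all sides are at least $2$ and Erdős's bound for box-free sets is tight, as it is for large $t$.

## 1 Introduction

For a well-behaved class of VC-dimension less than $t$, a random sample of size $O(\frac t\epsilon\log\frac1\epsilon+\frac1\epsilon\log\frac1\delta)$ is an $\epsilon$-net with probability at least $1-\delta$ [8, 3]. In general the logarithm cannot be saved by choosing the net carefully [12]. Kobayashi, Kuriyama and Takeuchi [11, 13] introduced $PAC_n$-learning, where the learner sees the target on the union $D_n(\bar a)$ of the coordinate hyperplanes through the sample. Its relation to $VC_n$-dimension was studied further in [15, 4]. Kuriyama and Takeuchi observed that $D_n(\bar a)$ need not be an $\epsilon$-net even for a class of $VC_2$-dimension $1$ [13, Example 11]. Positive results are known for classes of bounded VC-dimension on all axis-parallel lines, where the finite grid spanned by the sample already suffices [5, 9].

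In this article we ask how many points are needed when $D_n(\bar a)$ does give $\epsilon$-nets. The answer is governed by the shapes of the finite copies of their example which the class omits. Theorem 5 gives an upper bound, which for $n=1$ is the classical one. Theorem 12 gives a matching lower bound for the shapes with all sides at least $2$ for which Erdős's bound [6] is tight. For instance, if $n=2$ and the $2\times2$ copy is omitted, the worst-case size of a net is $\Theta(\epsilon^{-2}\log\frac1\epsilon)$. The upper bound needs a separability assumption, which is automatic on countable spaces. The last section shows, under the Continuum Hypothesis, that the weaker assumption of [13] is not enough.

We use two standard facts. By the Sauer–Shelah lemma, a family of subsets of a $q$-set with VC-dimension less than $t$ has at most $\sum_{j<t}\binom qj$ members. By the Harris–Kleitman inequality [10], the density in $2^U$ of an intersection of downward closed families is at least the product of their densities.

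## 2 Cross-shattering and $\epsilon$-nets

In this section we define cross-shattering and prove the upper bound.

Let $X_0,\dots,X_{n-1}$ be standard Borel spaces, let $X=\prod_{i<n}X_i$ with projections $\pi_i$, and let $\mathcal C$ be a class of Borel subsets of $X$. A product measure is a product $\mu$ of probability measures $\mu_i$ on $X_i$. For $\bar a\in X^m$ put
$$D_n(\bar a)=\{x\in X:\pi_i(x)=\pi_i(a)\text{ for some }a\in\bar a\text{ and }i<n\}.$$

**Definition 1.** Let $0<\epsilon,\delta<1$.

1. A subset of $X$ is an $\epsilon$-net for $\mathcal C$ with respect to $\mu$ if it meets every $f\in\mathcal C$ with $\mu(f)>\epsilon$.
2. $M_{\epsilon,\delta}(\mathcal C)$ is the least $m$ such that, for every product measure $\mu$, the set $D_n(\bar a)$ is an $\epsilon$-net with $\mu^m$-probability at least $1-\delta$. It is $\infty$ if there is no such $m$.

**Definition 2.**

1. A box of shape $s=(s_0,\dots,s_{n-1})$ is a set $P=\prod_iP_i$ with $|P_i|=s_i\ge1$.
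2. $\mathcal C$ *cross-shatters* $P$ if for all $A_0\subset P_0,\dots,A_{n-1}\subset P_{n-1}$ there is $f\in\mathcal C$ such that
$$\prod_iA_i\subset f\quad\text{and}\quad\pi_i(f)\cap P_i\subset A_i\ \text{ for every } i<n.$$
3. The *cross dimension* of $\mathcal C$ is the supremum of the $d$ such that some box of shape $(d,\dots,d)$ is cross-shattered.

Thus $f$ must contain the chosen sub-box and avoid the whole hyperplane over each omitted coordinate. This is a product version of shattering for partial concepts [1].

**Example 3.**

1. For $n=1$, cross-shattering is shattering.
2. The class in [13, Example 11] consists of the sets $A_0\times A_1$, where each $A_i$ is a finite union of open intervals. It cross-shatters every finite box in $(0,1)^2$.
3. If $\mathcal C$ has VC-dimension less than $t$ on every line parallel to the last axis, then it cross-shatters no box of shape $(1,\dots,1,t)$.
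4. The class of all subsets of $\omega^2$ containing no $2\times2$ box has cross dimension $1$. Its projections and its traces on lines have infinite VC-dimension.

**Definition 4.** $\mathcal C$ is *strongly separable* if there is a countable $\mathcal C_0\subset\mathcal C$ with the following property: for each $f\in\mathcal C$ there are $f_k\in\mathcal C_0$ such that $f_k\to f$ and $\pi_i(f_k)\to\pi_i(f)$ pointwise for every $i<n$.

Without the condition on projections this is the countable separability of [13], so the two notions agree for $n=1$. If $X$ is countable then every class is strongly separable, because every subspace of $2^X\times\prod_i2^{X_i}$ is separable.

### 2.1 Omitting one shape implies the existence of small $\epsilon$-nets

We fix a shape $s$ and write
$$t=s_{n-1},\qquad \kappa=\prod_{i<n-1}s_i,\qquad r=\sum_{i<n-1}s_i .$$
In this subsection $c,C,K$ denote positive constants depending only on $n$ and $s_0,\dots,s_{n-2}$. In particular they do not depend on $t$. Logarithms are natural.

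**Theorem 5.** If $\mathcal C$ is strongly separable and cross-shatters no box of shape $s$, then
$$M_{\epsilon,\delta}(\mathcal C)\le K\left(\frac t{\epsilon^{\kappa}}\log\frac2\epsilon+\frac1\epsilon\log\frac2\delta\right).$$

The classical proof takes a union bound over the traces of $\mathcal C$ on a double sample. Here there may be too many traces, as Example 3(4) shows. Proposition 7 replaces that step.

Let $V_0,\dots,V_{n-1}$ be disjoint finite sets with union $V$. For $A\subset V$ put $[A]=\prod_i(A\cap V_i)$. A *base* is a set $F\subset V\setminus V_{n-1}$ with $|F\cap V_i|=s_i$ for all $i<n-1$. For $G\subset[V]$ and $A\subset V\setminus V_{n-1}$ put
$$\Gamma_G(A)=\{y\in V_{n-1}:[A\cup\{y\}]\subset G\}.$$
We first recall the counting argument behind Erdős's bound [6].

**Lemma 6.** Suppose that $|V_i|\ge N$ for all $i$, and that $G$ has density $\rho$ in $[V]$.

1. Summing over all bases $F$,
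$$\sum_F|\Gamma_G(F)|\ge\Big(\rho^\kappa-\frac{r^2}N\Big)|V_{n-1}|\prod_{i<n-1}\frac{|V_i|^{s_i}}{s_i!}.$$
2. If $G$ contains no box of shape $s$, then $\rho^\kappa\le(r+1)^2t/N$.

*Proof.* Choose $s_i$ independent uniform points of $V_i$ for each $i<n-1$, and let $F$ be the set of chosen points. Applying Jensen's inequality once in each of these coordinates shows that $\Gamma_G(F)$ has expected density at least $\rho^\kappa$. The probability that $F$ is not a base is at most $r^2/N$. This gives (1). In (2) we have $|\Gamma_G(F)|<t$ for every base, so $\rho^\kappa\le(t+r^2)/N$. □

Put $\lambda=2^{-r-5}/(r+1)$.

**Proposition 7.** There is $K$ such that the following holds. Let $0<\alpha\le1$, and let $|V_i|=m\ge Kt\alpha^{-\kappa}\log(2/\alpha)$ for all $i$. Let $\mathcal E\subset2^V$, and for each $S\in\mathcal E$ let $G_S\subset[V\setminus S]$ have at least $\alpha m^n$ points. Call a pair $(A,Z)$ of subsets of $V$ *realized* if $[A]\subset G_S$ and $Z\subset S$ for some $S\in\mathcal E$.

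Suppose that every $P\subset V$ with $|P\cap V_i|=s_i$ for all $i<n$ has a subset $A$ such that $(A,P\setminus A)$ is not realized. Then
$$|\mathcal E|\le2^{nm}e^{-\lambda\alpha m/2}.$$

*Proof.* Suppose that $\mathcal E$ is larger. Note that a realized pair stays realized when either of its sets is shrunk.

We begin with a conditioning argument known from communication complexity [7]. For $J_0\subset J\subset V$, let $q(J,J_0)$ be the proportion of members of $\mathcal E$ among the sets $S\subset V$ with $S\cap J=J_0$. Choose $(J,J_0)$ maximizing $e^{-\lambda|J|}q(J,J_0)$. Comparison with $J=\emptyset$ gives $|J|\le\alpha m/2$. From now on $S$ is a uniformly random member of $\{S\in\mathcal E:S\cap J=J_0\}$. Comparison with $(J\cup U,J_0\cup T)$ gives
$$\Pr(S\cap U=T)\le e^{\lambda|U|}2^{-|U|}\qquad(T\subset U\subset V\setminus J).\tag{1}$$

In the rest of the proof all bases are taken disjoint from $J$, and $\Gamma_S(A)$ means $\Gamma_{G_S}(A)\setminus J$. The set $G_S\cap[V\setminus J]$ has at least $\alpha m^n/2$ points. So for large $K$, Lemma 6(1) gives
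$$\sum_F|\Gamma_S(F)|\ge c\alpha^\kappa m^{r+1}\quad\text{for every }S.\tag{2}$$
We will bound the same sum from above.

Let $\ell=96t$. We may assume $m\ge\ell$. By a *triple* we mean $(A,Z,B)$, where $A$ and $Z$ partition a base, $B\subset V_{n-1}\setminus J$ and $|B|\le\ell$. Define $L$ by $e^L=2(2m)^r(em/\ell)^\ell$. Then there are at most $e^L/2$ triples, and
$$\ell\le L\le Ct\log(m/t).$$
A triple is *blocked* if
$$\Pr\nolimits_S\big((A\cup B,\ Z\cup(S\cap V_{n-1}))\text{ is realized}\big)\le e^{-L}.$$
Call $S$ *regular* if this pair is realized for no blocked triple. By the union bound, $S$ is regular with probability at least $1/2$. If $B\subset\Gamma_S(A)$ and $Z\subset S$, then $S$ itself realizes the pair. Hence
$$\text{if $S$ is regular, $(A,Z,B)$ is blocked and $B\subset\Gamma_S(A)$, then $Z\not\subset S$.}\tag{3}$$

Put $u_0=\lceil L/\lambda\rceil$. For the next two claims fix an integer $u$ with $u_0\le u\le m$, and put $k=\lfloor u/(24t)\rfloor$ and $p=1/(2k)$. Then $12t\le pu\le24t$. A $p$-random subset contains each point independently with probability $p$.

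**Claim A.** Let $F$ be a base, let $U\subset V_{n-1}\setminus J$ have size $u$, and let $B$ be a $p$-random subset of $U$. With probability at least $1/4$, there is $A\subset F$ such that $(A,F\setminus A,B)$ is a blocked triple.

*Proof of Claim A.* Suppose not. Markov's inequality gives $\Pr(|B|>\ell)\le1/4$. So with probability at least $1/2$ we have $|B|\le\ell$ and none of these triples is blocked. Fix such a $B$, and for $A\subset F$ put
$$\mathcal D_A=\{T\subset U:(A\cup B,\ (F\setminus A)\cup T)\text{ is realized}\}.$$
This family is downward closed, and $\Pr(S\cap U\in\mathcal D_A)>e^{-L}$. By (1), its density in $2^U$ is at least $e^{-L-\lambda u}\ge e^{-2\lambda u}$. By the Harris–Kleitman inequality, $\mathcal D=\bigcap_{A\subset F}\mathcal D_A$ has density at least $\exp(-2^{r+1}\lambda u)$.

Let $T$ be a $p$-random subset of $U$, independent of $B$. The union of $k$ independent copies of $T$ is $p'$-random for some $p'\le1/2$, so it belongs to $\mathcal D$ with probability at least the density of $\mathcal D$. In that event all $k$ copies belong to $\mathcal D$. Therefore
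$$\Pr(T\in\mathcal D)\ge\exp(-2^{r+1}\lambda u/k)\ge e^{-pu/8}.$$
Call $(B,T)$ *good* if $(A\cup B,(F\setminus A)\cup T)$ is realized for all $A\subset F$. We have shown that
$$\Pr((B,T)\text{ is good})\ge\tfrac12e^{-pu/8}.$$

A good pair is disjoint, as we see by taking $A=F$. Condition on $B\cap T=\emptyset$ and $B\cup T=Q$. Then $B$ is a uniform subset of $Q$. The family $\{B\subset Q:(B,Q\setminus B)\text{ is good}\}$ shatters no $t$-set $Q_0$, since otherwise $P=F\cup Q_0$ would contradict the hypothesis. So this family has at most $\sum_{j<t}\binom{|Q|}j\le2^t(3/2)^{|Q|}$ members. Consequently
$$\Pr((B,T)\text{ is good})\le2^t\,\mathbb E(3/4)^{|B\cup T|}\le2^t(1-p/4)^u\le2^te^{-pu/4}.$$
The two estimates give $pu\le8(t+1)\log2<12t$, a contradiction. □

If $S$ is regular, let $b_u(S)$ be the number of bases $F$ with $|\Gamma_S(F)|\ge u$. Otherwise put $b_u(S)=0$.

**Claim B.** $\mathbb E\,b_u(S)\le Ctm^r/u$.

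*Proof of Claim B.* For a subset $A$ of a base and for $R\subset V_{n-1}\setminus J$, put
$$\mathcal Z(A,R)=\{Z:(A,Z,B)\text{ is a blocked triple for some }B\subset R\}.$$
These families do not depend on $S$. Let $Y$ be a $p$-random subset of $V_{n-1}\setminus J$, independent of $S$.

Let $S$ be regular and let $|\Gamma_S(F)|\ge u$. Apply Claim A to a $u$-subset $U$ of $\Gamma_S(F)$, with $B=Y\cap U$. Since $\Gamma_S(F)\subset\Gamma_S(A)$ for $A\subset F$, with probability at least $1/4$ some $A\subset F$ satisfies $F\setminus A\in\mathcal Z(A,Y\cap\Gamma_S(A))$. Hence
$$b_u(S)\le4\,\mathbb E_Y\sum_A|\mathcal Z(A,Y\cap\Gamma_S(A))|.\tag{4}$$
By (3), no member of a family in this sum is contained in $S$. In particular the terms with $|A|=r$ vanish.

Let $|A|<r$. Let $\nu(A,Y,S)$ be the largest $j$ such that, for some $R\subset Y$, the family $\mathcal Z(A,R)$ has $j$ pairwise disjoint members and has no member contained in $S$. Put $\nu=0$ if there is no such $R$. The union of a maximal disjoint subfamily meets every member, and a point belongs to at most $m^{r-|A|-1}$ members. So for regular $S$,
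$$|\mathcal Z(A,Y\cap\Gamma_S(A))|\le r\,m^{r-|A|-1}\,\nu(A,Y,S).\tag{5}$$

Put $\beta=2^{-r-1}$, and consider $j$ fixed disjoint subsets of $V\setminus J$ of size at most $r$. By (1), the probability that none is contained in $S$ is at most $(e^{\lambda r}(1-2^{-r}))^j\le e^{-\beta j}$. A union bound over $R\subset Y$ gives $\Pr_S(\nu\ge j)\le2^{|Y|}e^{-\beta j}$, and therefore
$$\mathbb E_S\,\nu(A,Y,S)\le(|Y|+1)/\beta .$$
Finally $\mathbb E|Y|+1\le25tm/u$ and $\sum_Am^{-|A|}\le2^r$. The claim now follows from (4) and (5). □

For regular $S$ we have $\sum_F|\Gamma_S(F)|\le u_0m^r+\sum_{u_0<u\le m}b_u(S)$. Taking expectations and using (2) and Claim B,
$$\tfrac12c\alpha^\kappa m^{r+1}\le u_0m^r+Ctm^r\sum_{u_0<u\le m}\frac1u .$$
Since $t\le u_0\le Ct\log(m/t)$, this gives $m/t\le C\alpha^{-\kappa}\log(m/t)$. That is false when $m/t\ge K\alpha^{-\kappa}\log(2/\alpha)$ and $K$ is large. □

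*Proof of Theorem 5.* Suppose that $\mu(f)>\epsilon$ and $f\cap D_n(\bar a)=\emptyset$. Then the approximations $f_k$ of Definition 4 have both properties for large $k$. So we may assume that $\mathcal C$ is countable. Projections of Borel sets are universally measurable, so the events below are measurable for the completed measures.

Let $\alpha=2^{-n-1}\epsilon$, and let $m$ be as in Proposition 7, with $\alpha m\ge4n$. Put $V_i=\{i\}\times\{1,\dots,m\}$. Draw $\bar a$ and $\bar a'$ from $\mu^m$ and a uniform $S\subset V$, all independently. For $v=(i,j)$ let $a_v$ be the $i$-th coordinate of the $j$-th point of $\bar a$, and define $a'_v$ likewise. Put $x_v=a_v$ if $v\in S$, and $x_v=a'_v$ otherwise. Since $\mu$ is a product measure, $x=(x_v)_{v\in V}$ is independent of $S$.

Given $x$, let $\mathcal E_x$ consist of the sets $S$ for which some $f\in\mathcal C$ satisfies the following:

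- $x_v\notin\pi_i(f)$ for all $i<n$ and $v\in S\cap V_i$;
- $G_S=\{(v_i)_i\in[V]:(x_{v_i})_i\in f\}$ has at least $\alpha m^n$ points.

Fix one such $f$ for each $S\in\mathcal E_x$. Then $G_S\subset[V\setminus S]$.

Suppose that $|P\cap V_i|=s_i$ for all $i$ and that every pair $(A,P\setminus A)$ is realized. Taking $A=P\setminus\{v\}$ shows that $x_v\ne x_w$ for distinct $v,w\in P\cap V_i$. So the image of $[P]$ is a cross-shattered box of shape $s$, which is impossible. Proposition 7 therefore applies, and
$$\Pr(S\in\mathcal E_x)\le e^{-\lambda\alpha m/2}.$$

Now fix $\bar a$ such that $D_n(\bar a)$ misses some $f\in\mathcal C$ with $\mu(f)>\epsilon$. Let $W$ count the tuples $(v_i)_i\in[V\setminus S]$ with $(a'_{v_i})_i\in f$. Then $\mathbb EW=\mu(f)(m/2)^n>2\alpha m^n$. Tuples with no common entry contribute independently, so $\operatorname{Var}W\le nm^{n-1}\mathbb EW$. By Chebyshev's inequality,
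$$\Pr(W<\alpha m^n)\le\frac{2n}{\alpha m}\le\frac12 .$$
If $W\ge\alpha m^n$ then $S\in\mathcal E_x$. Hence $D_n(\bar a)$ fails to be an $\epsilon$-net with probability at most $2e^{-\lambda\alpha m/2}$. This is at most $\delta$ once $m\ge2(\lambda\alpha)^{-1}\log(2/\delta)$. □

**Corollary 8.** For a strongly separable class $\mathcal C$ the following are equivalent.

1. $\mathcal C$ has finite cross dimension.
2. $M_{\epsilon,\delta}(\mathcal C)<\infty$ for all $\epsilon,\delta\in(0,1)$.
3. $M_{\epsilon,\delta}(\mathcal C)<\infty$ for some $\epsilon,\delta\in(0,1)$.

*Proof.* By Theorem 5 it remains to show that (3) implies (1). Let $\mu$ be uniform on a cross-shattered box $P$ of shape $(d,\dots,d)$, and let $m<d$. For every $\bar a\in P^m$, some $f\in\mathcal C$ misses $D_n(\bar a)$ and has measure at least $(1-m/d)^n$. Thus $M_{\epsilon,\delta}(\mathcal C)\ge d(1-\epsilon^{1/n})$. □

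Applying Theorem 5 to symmetric differences, we obtain a bound for consistent learning.

**Corollary 9.** Let $X$ be countable and $f\in\mathcal C$. Suppose that $\{f\Delta g:g\in\mathcal C\}$ cross-shatters no box of shape $s$. Let $m$ be at least the bound in Theorem 5, and let $\mu$ be a product measure. Then with probability at least $1-\delta$, every $g\in\mathcal C$ agreeing with $f$ on $D_n(\bar a)$ satisfies $\mu(f\Delta g)\le\epsilon$.

## 3 Lower bounds

In this section we assume that $n\ge2$ and that all $s_i\ge2$. We identify $N$ with $\{0,\dots,N-1\}$ when forming grids, and put $\rho_N=(t/N)^{1/\kappa}$. By Lemma 6(2), a subset of the $N\times\dots\times N$ grid with no box of shape $s$ has density at most $(r+1)\rho_N$.

**Definition 10.** Let $\gamma>0$. The shape $s$ is *$\gamma$-tight* if, for all large $N$, some subset of this grid has density at least $\gamma\rho_N$ and contains no box of shape $s$.

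The following results are stated in the literature for graphs and hypergraphs. We pass to grids by taking all orderings of the edges.

**Fact 11.**

1. If $n=2$ and $t>(s_0-1)!$, then $s$ is $\gamma$-tight for some $\gamma$ [2].
2. For all $s_0,\dots,s_{n-2}$ there are $\gamma$ and $t_0$ such that $(s_0,\dots,s_{n-2},t)$ is $\gamma$-tight for every $t\ge t_0$. The exponent is due to [14], and the uniformity in $t$ to [16].

**Theorem 12.** Suppose that $s$ is $\gamma$-tight. There are a countable class $\mathcal C$ on a countable space $X$, cross-shattering no box of shape $s$, and a constant $c>0$ depending only on $n,\gamma,s_0,\dots,s_{n-2}$, such that the following hold for all sufficiently small $\epsilon$.

1. For some product measure, no $D_n(\bar a)$ with $\bar a\in X^m$ and $m\le ct\epsilon^{-\kappa}\log(1/\epsilon)$ is an $\epsilon$-net.
2. For all $\delta\in(0,1)$,
$$M_{\epsilon,\delta}(\mathcal C)\ge c\left(\frac t{\epsilon^\kappa}\log\frac1\epsilon+\frac1\epsilon\log\frac1\delta\right).$$

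The threshold for $\epsilon$ may depend on $t$.

*Proof.* We replace each vertex of a dense box-free set by a block of logarithmic size, which can be moved away from the sample. As in [12], the blocks are chosen at random. The main point is to do this without cross-shattering a box of the original shape.

Let $N$ be a large power of $8$, and put
$$\xi=\frac1{2\kappa r},\qquad L=\Big\lfloor\frac{\xi}{2n}\log_8N\Big\rfloor,\qquad h=8^L .$$
Then $h$ divides $N$ and $h^n\le N^{\xi/2}$. Take disjoint sets $V_0,\dots,V_{n-1}$ of size $N$. Asymptotic notation refers to $N\to\infty$ with $s$ and $\gamma$ fixed.

**Claim A.** There are $G\subset[V]$ and partitions of each $V_i$ into parts of size $h$ such that $G$ has density at least $\gamma\rho_N/2$, contains no box of shape $s$, and has at most one point in each product of parts.

*Proof of Claim A.* Start with $G$ as in Definition 10. Call an axis-parallel line *heavy* if it contains more than $N^{1-\xi}$ points of $G$. Let $\phi$ be the proportion of heavy lines in direction $i$. We regard lines in this direction as points of $\prod_{j\ne i}V_j$. Let $s'$ be $s$ with $s_i$ removed. The exponent attached to $s'$ is $\kappa/s_i$ if $i<n-1$, and $\kappa/s_{n-2}$ otherwise. Both are at most $\kappa/2$. So by Lemma 6(2), a set of lines containing no box of shape $s'$ has density $O(N^{-2/\kappa})$.

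If $i<n-1$, choose a uniform $s_i$-subset of $V_i$, and keep the heavy lines on which $G$ contains all the chosen positions. The kept lines contain no box of shape $s'$. Their expected density is at least $2^{-r}\phi N^{-\xi r}$.

If $i=n-1$, do the same with $r$ independent uniform points of $V_{n-1}$. The expected density is at least $\phi N^{-\xi r}$. Since $|\Gamma_G(F)|<t$ for every base, the expected number of boxes of shape $s'$ among the kept lines is at most $N^r(t/N)^r=O(1)$. Deleting one line from each costs expected density $O(1/N)$.

In both cases $\phi N^{-\xi r}=O(N^{-2/\kappa})$, so $\phi=O(N^{-3/(2\kappa)})=o(\rho_N)$. Delete all points on heavy lines, in every direction. This removes $o(|G|)$ points.

Now choose the partitions uniformly and independently. Fix $e\in G$ and a nonempty set $I$ of coordinates. At most $N^{|I|-\xi}$ points of $G$ differ from $e$ exactly on $I$. Each lies in the same product of parts as $e$ with probability at most $(h/N)^{|I|}$. So $e$ shares its product with another point of $G$ with probability at most $2^nh^nN^{-\xi}=o(1)$. For some choice of partitions, deleting all such $e$ removes $o(|G|)$ points. □

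Fix this $G$. Since $\kappa\ge2$, Lemma 6(2) shows that for $T\subset V_i$ with $|T|\le\theta N$,
$$|\{e\in G:e_i\in T\}|\le(r+1)\sqrt\theta\,\rho_NN^n.\tag{6}$$
Define $\eta>0$ by $n(r+1)\sqrt{3\eta}=\gamma/4$.

To each part of each $V_i$ attach $h$ new pairwise disjoint sets of size $2L$, called *groups*. Let $X_i^N$ be the union of the groups attached to the parts of $V_i$, so that $|X_i^N|=2LN$. For each vertex $v$ and each group $g$ attached to its part, we choose an $L$-set $\Lambda(v,g)\subset g$ so that the following holds.

$(*)$ Take at least $\eta h$ vertices of one part, at least $\eta h$ groups attached to it, and an $L$-set $T_g$ in each of these groups. Then $\Lambda(v,g)=T_g$ for one of these vertices $v$ and one of these groups $g$.

For independent uniform choices, the probability that $(*)$ fails in a given part is at most
$$4^h\,4^{Lh}\exp(-\eta^2h^24^{-L})=\exp\big(h((L+1)\log4-\eta^22^L)\big).$$
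This is less than $1$ for large $N$, so a suitable choice can be made in each part.

A *placement* is a partial injection $\sigma$ which sends vertices to groups attached to their parts. Put
$$f_\sigma=\bigcup\Big\{\prod_{i<n}\Lambda(e_i,\sigma(e_i)):e\in G,\ e_0,\dots,e_{n-1}\in\operatorname{dom}\sigma\Big\}.$$
Let $\mathcal C_N$ be the class of all $f_\sigma$.

**Claim B.** $\mathcal C_N$ cross-shatters no box of shape $s$.

*Proof of Claim B.* Let $P\subset f_\sigma$ be a box of shape $s$. Each point of a side $P_i$ lies in $\Lambda(v,\sigma(v))$ for a unique vertex $v$. Since $G$ contains no box of shape $s$, some side $P_i$ has distinct points $b,b'$ with the same vertex. Take $x\in P$ with $x_i=b$, and obtain $x'$ by replacing $b$ with $b'$.

The point $x$ determines the groups $g_j\ni x_j$. These determine a product of parts, and hence, by Claim A, a unique $e\in G$. So every member of $\mathcal C_N$ containing $x$ contains $\prod_j\Lambda(e_j,g_j)$, and therefore contains $x'$. Thus Definition 2 fails for the choice which omits only $b'$. □

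**Claim C.** Let $\mu$ be uniform on $\prod_iX_i^N$. For every sequence $\bar a$ of at most $\eta^2LN$ points, there is $f\in\mathcal C_N$ with $f\cap D_n(\bar a)=\emptyset$ and $\mu(f)\ge2^{-n-2}\gamma\rho_N$.

*Proof of Claim C.* Call a group in $X_i^N$ *crowded* if more than $L$ of its points occur as $i$-th coordinates in $\bar a$. There are at most $\eta^2N$ such groups. So the parts of $V_i$ with more than $\eta h$ crowded groups contain at most $\eta N$ vertices in total.

Consider any other part. In each of its uncrowded groups $g$, choose an $L$-set $T_g$ avoiding the $i$-th coordinates of $\bar a$. Take a maximal matching of pairs $(v,g)$ with $\Lambda(v,g)=T_g$. By $(*)$, it leaves unmatched either fewer than $\eta h$ vertices or fewer than $\eta h$ uncrowded groups. In both cases at most $2\eta h$ vertices are unmatched.

These matchings form a placement $\sigma$ which omits at most $3\eta N$ vertices of each $V_i$, and $f_\sigma$ misses $D_n(\bar a)$. By (6) and the choice of $\eta$, at least $\gamma\rho_NN^n/4$ points of $G$ have all their coordinates placed. They contribute disjoint sets of size $L^n$ to $f_\sigma$, and the space has $(2LN)^n$ points. □

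Let $\mathcal C_*$ be the class of finite subsets of $\omega^{n-1}\times\{0\}$ in the space $\omega^{n-1}\times\{0,1\}$. Its members contain no box of shape $s$, because $t\ge2$. Form $X$ by taking, in each coordinate, the disjoint union of this space and all the spaces above. Put $\mathcal C=\mathcal C_*\cup\bigcup_N\mathcal C_N$. A box contained in a member lies in one component, and only members from that component meet it. So the proof of Claim B shows that $\mathcal C$ cross-shatters no box of shape $s$.

Given a small $\epsilon$, let $N$ be the largest power of $8$ with $2^{-n-2}\gamma\rho_N>\epsilon$. Then
$$N\ge\frac t8\Big(\frac{\gamma}{2^{n+2}\epsilon}\Big)^{\kappa},$$
and $L$ is at least a constant multiple of $\log(1/\epsilon)$, with a constant independent of $t$. Coordinates outside this component play no role in Claim C, so that claim gives (1).

For (2), let $m\ge1$ and $2^n\epsilon\le1/2$, and work in the component of $\mathcal C_*$. Let $\mu_i$ be uniform on $2m$ points for $i<n-1$, and let $\mu_{n-1}(\{0\})=2^n\epsilon$. With probability $(1-2^n\epsilon)^m\ge\exp(-2^{n+1}\epsilon m)$, no sample point has last coordinate $0$. In that event some member of $\mathcal C_*$ of measure at least $2\epsilon$ misses $D_n(\bar a)$. Hence $M_{\epsilon,\delta}(\mathcal C)\ge2^{-n-1}\epsilon^{-1}\log(1/\delta)$. Together with (1) this proves (2), after decreasing $c$. □

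Fact 11(1) covers the shapes $(2,2)$ and $(3,3)$, so we have the following.

**Corollary 13.** Let $n=2$ and $d\in\{1,2\}$. For small $\epsilon$ and for $\delta\le1/2$, the maximum of $M_{\epsilon,\delta}(\mathcal C)$ over strongly separable classes of cross dimension at most $d$ is
$$\Theta\Big(\frac1{\epsilon^{d+1}}\log\frac1\epsilon+\frac1\epsilon\log\frac1\delta\Big).$$

We do not determine the optimal size unconditionally for shapes outside Fact 11, such as $(4,4)$ or $(2,2,2)$. However, lowering the exponent $\kappa$ in Theorem 5 for any shape would improve Erdős's bound for that shape by a power. Indeed, let $z(m)$ be the largest size of a subset of the grid of side $m$ with no box of shape $s$. Consider the class of all such box-free subsets of the grid of side $2m$, with the uniform measure. Any $m$ points leave a subgrid of side $m$ outside $D_n(\bar a)$, so they give no $\epsilon$-net when $\epsilon<z(m)/(2m)^n$.

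## 4 Countable separability

At the end of [13] it is suggested that countable separability may not be the right assumption for $n>1$. The next example confirms this. It adapts the example of Blumer et al. [3] recalled in [13, Example 10].

**Example 14** (Countable separability is not enough). Assume the Continuum Hypothesis. Enumerate $I=[0,1]$ as $\{r_\beta:\beta<\omega_1\}$ and put $R_\alpha=\{r_\beta:\beta>\alpha\}$. Let $E=\omega^\omega\sqcup\omega$, and let $Y=I\sqcup E$ be the topological sum. Put $X=Y^2$, and let $\mu_0=\mu_1$ be Lebesgue measure on $I$.

Each $R_\alpha$ is co-countable in $I$. So it is the projection of a closed set $J_\alpha\subset I\times\omega^\omega$, and it contains a compact set $K_\alpha$ of measure greater than $3/4$. Put
$$f_\alpha=K_\alpha^2\cup J_\alpha\cup J_\alpha^{-1}\cup E^2 .$$
This set is closed, $\mu(f_\alpha)>1/2$, and both of its projections equal $R_\alpha\cup E$.

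Fix a countable base for the topology of $X$. Let $\mathcal C_0$ consist of the sets $(X\setminus O)\cup D_2((k,k))$, where $O$ is a finite union of basic open sets and $k\in\omega$. Put $\mathcal C=\mathcal C_0\cup\{f_\alpha:\alpha<\omega_1\}$.

Letting $O$ increase to $X\setminus f_\alpha$ while $k\to\infty$ shows that $f_\alpha$ is a pointwise limit of members of $\mathcal C_0$. So $\mathcal C$ is countably separable. The members of $\mathcal C_0$ project onto $Y$, so the projections of members of $\mathcal C$ form a chain. Hence $\mathcal C$ cross-shatters no box with a side of size $2$.

However, the coordinates of any $\bar a\in(I^2)^m$ lie outside $R_\alpha$ for some $\alpha$, and then $D_2(\bar a)\cap f_\alpha=\emptyset$. So for every $m$, the random set $D_2(\bar a)$ is almost surely not a $1/2$-net.
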